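# A sharp perturbation threshold for overcomplete order-3 tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary moves each of $n$ random unit vectors in $\mathbb R^d$ by at most $\delta$, and we observe the sum of their third tensor powers. We show that decomposition breaks down at $\delta\approx\sqrt{d/n}$. Above this radius, the adversary can make $\Omega(\delta^2n/d)$ components cancel exactly, and no algorithm finds any component within error $o(\delta)$. A polylogarithmic factor below it, a polynomial-size semidefinite program recovers every component, for $d^{1+\Omega(1)}\le n\le d^{3/2}/\operatorname{polylog}d$.

Ding, d'Orsi, Liu, Steurer and Tiegel recover $d^{3/2}/\operatorname{polylog}d$ unperturbed components within error $\tilde O(\sqrt n/d)$. Our results imply that, for algorithms tolerating perturbations of size $\sqrt n/d$, this rank is achievable and is optimal up to logarithmic factors, regardless of running time.

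The lower bound comes from a cancellation identity between tight frames. The upper bound comes from an interpolation inequality for cubic forms, which yields an exact dual certificate for every small perturbation.

## 1 Introduction

In third-order tensor decomposition one observes

$$\mathbf T=\sum_{i\in[n]}b_i^{\otimes3}\in(\mathbb R^d)^{\otimes3}\tag{1.1}$$

and wants to find the components $b_i$. In the overcomplete case $n>d$, the strongest algorithmic results assume independent random components.

For such inputs, Ge and Ma [GM15] reached rank $d^{3/2}/\operatorname{polylog}d$ in quasi-polynomial time, and Ma, Shi and Steurer [MSS16] did so in polynomial time. Spectral algorithms first reached rank about $d^{4/3}$ [HSSS16]. Ding, d'Orsi, Liu, Steurer and Tiegel [DdL+22] then gave a spectral algorithm for rank $d^{3/2}/\operatorname{polylog}d$, with error $\tilde O(\sqrt n/d)$ per component. Beyond $d^{3/2}$, there is low-degree evidence of hardness [Wei23] and a subexponential-time algorithm [JMX26], both for components on the hypercube. The obstacle there is purely computational, since generic components are identifiable up to rank $\Theta(d^2)$ [COV17].

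To subtract the components they have found, the authors of [DdL+22, Section 7.2] prove a stability statement. The square flattening of the lifted, sixth-order tensor barely changes when every component is moved *arbitrarily* by $\tilde O(\sqrt n/d)$. We ask whether the third-order problem has the same stability, and how large the movements can be.

Throughout, $a_1,\dots,a_n$ are independent and uniform on the unit sphere of $\mathbb R^d$. We call $b_1,\dots,b_n$ a **$\delta$-perturbation** if $\|b_i-a_i\|\le\delta$ for all $i$. The perturbation may depend on all the $a_i$, and the input is (1.1). This reverses the order of smoothed analysis [BCMV14], where the adversary moves first.

**Theorem 1.1 (Erasing components).** *There are absolute constants $C,c>0$ with the following property. Let $n\le d^2/\log^2d$ and $C\sqrt{d/n}\le\delta\le1$. There are an integer $m\ge\max\{1,c\delta^2n/d\}$ and a randomized adversary producing a $\delta$-perturbation by unit vectors, such that every estimator mapping $\mathbf T$ to vectors $w_1,\dots,w_n$ satisfies, with high probability:*

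1. *$\|w_j-b_i\|\ge c\delta$ for all $i,j\in[n]$;*
2. *$|\langle w_j,b_i\rangle|\le\frac{C\sqrt{\log d}}{\delta\sqrt d}\,\|w_j\|=o(1)\|w_j\|$ for all $i\in[m]$ and $j\in[n]$.*

Thus, when $n\gg d$, a vanishing perturbation makes some components impossible even to correlate with. The next theorem shows that the radius $\sqrt{d/n}$ is correct in the whole overcomplete range treated in [DdL+22].

**Theorem 1.2 (Recovery below the threshold).** *Let $d\le n\le d^{3/2}/\operatorname{polylog}d$ and $\delta\le\sqrt{d/n}/\log^{10}d$. With high probability over the $a_i$, the following hold for all $\delta$-perturbations simultaneously.*

1. *Among all decompositions $\mathbf T=\sum_{j\in[n]}w_j^{\otimes3}$, the vectors $b_i$ are, up to order, the unique minimizer of $\sum_j\|w_j\|^3$.*
2. *Fix constants $\gamma,C>0$ and suppose also that $\delta\le d^{-\gamma}$, which is automatic if $n\ge d^{1+2\gamma}$. Then a randomized polynomial-time algorithm, given $\mathbf T$, finds every $b_i$ within error $d^{-C}$ with high probability.*

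The accuracy $\sqrt n/d$ of [DdL+22] meets the radius $\sqrt{d/n}$ exactly at $n=d^{3/2}$. Substituting $\delta=\sqrt n/d$ in both theorems gives the following.

**Corollary 1.3.** *Let $d\le n\le d^2/\log^2d$. All components of every $(\sqrt n/d)$-perturbation can be recovered in polynomial time if $n\le d^{3/2}/\operatorname{polylog}d$. If $n\ge Cd^{3/2}$, no algorithm recovers all of them, even with constant correlation.*

Theorem 1.2 does not follow from the known robustness guarantees. Those in [GM15, MSS16] allow an additive error whose flattening has small spectral norm. The perturbation $b_i=a_i+\delta v$, with $v$ a unit vector, already creates an error of norm at least $n\delta^3/4$. For $n$ near $d^{3/2}$, these guarantees therefore stop by $\delta\approx d^{-1/2}$, while the threshold is $d^{-1/4}$.

The closest earlier upper bound is due to Kivva and Potechin [KP20]. They construct exact dual certificates for unperturbed random *asymmetric* components and leave the symmetric case open. Theorem 1.2(1) with $\delta=0$ is the symmetric analogue of their uniqueness statement for nuclear norm decompositions.

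On the negative side, it is classical that dependence among two-factor products destroys uniqueness of asymmetric decompositions [LS01]. Condition numbers have also been described as inverse distances to ill-posed tuples of tangent spaces [BV18]. We know of no earlier determination of how far random components must move before they become unidentifiable.

Our lower bound concerns perturbed inputs and says nothing about the hardness of the unperturbed problem. Our algorithm uses a semidefinite program of large constant degree, so it is much slower than that of [DdL+22].

## 2 Preliminaries

**Organization.** Section 3 explains the ideas, and Section 4 proves Theorem 1.1. Section 5 states the algorithm. Sections 6–8 prove Theorem 1.2. Standard concentration arguments are in Appendix A.

**Notations for matrices and tensors.** The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a third-order tensor, these symbols refer to its $d\times d^2$ flattening along the first mode. We write $\mathbf S(x,y,z)=\langle\mathbf S,x\otimes y\otimes z\rangle$, and a dot marks an uncontracted mode. The operator $\operatorname{Sym}$ averages over permutations of the modes.

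**Notations for probability and asymptotic bounds.** Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. We put $\ell=\log d$. The notation $\tilde O$ hides powers of $\ell$.

**Sums of squares.** For polynomials in $x\in\mathbb R^d$, write $p\preceq q$ if $q-p$ is a sum of squares plus a multiple of $\|x\|^2-1$, with all degrees bounded independently of $d$. The polynomials $p\succeq0$ are closed under sums and products.

We use two classical facts. A nonnegative binary form is a sum of squares. If a univariate polynomial $\phi$ is nonnegative on $[0,1]$ and $0\preceq s\preceq1$, then $\phi(s)\succeq0$ (Markov–Lukács).

A degree-$D$ *pseudo-measure* is a linear functional $\mathcal L$ on polynomials of degree at most $D$ that is nonnegative on squares and vanishes on multiples of $\|x\|^2-1$. It respects each of the inequalities $\preceq$ below once $D$ is a large enough constant.

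## 3 Techniques

**Cancelling a component exactly.** Suppose that vectors $p_i$ and scalars $c_i$ satisfy

$$\sum_ic_i\,p_ip_i^\top=0,\qquad\sum_ic_i^2\,p_i=0,\qquad\sum_ic_i^3=-1.\tag{3.1}$$

Expanding in powers of $v$ gives

$$v^{\otimes3}+\sum_i(p_i+c_iv)^{\otimes3}=\sum_ip_i^{\otimes3}\qquad\text{for every }v.\tag{3.2}$$

The left side has $v$ as a component, but the right side does not depend on $v$.

The first condition in (3.1) looks hard to meet, because the centered squares of $n\ll d^2$ random vectors are nearly orthonormal. However, whitening a group of $N$ random vectors moves each of them by only $O(\sqrt{d/N})$. Different groups, whitened separately, have identical second moments. This is the dependence we need, and a fixed-point argument supplies the other two conditions.

**Why smaller perturbations are harmless.** To certify a decomposition with unit components, we want a cubic form whose maxima on the sphere are exactly the $b_i$. This is the dual-certificate strategy of [CF14, TS15, KP20]. The unperturbed tensor is an approximate certificate [GM15], but its gradient at $b_i$ is wrong by about $\delta+\sqrt n/d$.

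We prove that *arbitrary* gradient errors can be corrected at a cost of $\tilde O(\sqrt{n/d})$ times the largest error. The correction therefore has norm

$$\tilde O\big(\delta\sqrt{n/d}+n/d^{3/2}\big).$$

The two terms account for the two hypotheses of Theorem 1.2. This interpolation statement is a tensor analogue of Kashin representations [LV10] and of the quotient property in compressed sensing [Woj10]. Its proof removes the leading singular directions of a flattening, in the spirit of the spectral truncation in [SS17, DdL+22].

**Lifting without knowing the certificate.** The certificate depends on the unknown $a_i$, so it appears only in the analysis. The algorithm finds a pseudo-measure of least mass whose third moment is $\mathbf T$, a relaxation proposed in [TS15]. We show that its higher moments are close to the higher moments of the components. One random contraction then reveals all of them.

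## 4 Erasing components by small perturbations

### 4.1 Solving the cancellation equations

**Lemma 4.1.** *Let $\eta$ be at most a sufficiently small constant, with $\eta^2\ge1/d'$, and let $N\ge d'/\eta^2$. Let $G_1,\dots,G_4$ be disjoint index sets, each of size $N$ or $N+1$. Suppose that unit vectors $x_i\in\mathbb R^{d'}$ satisfy, for each $j$,*

$$\Big\|\frac{d'}N\sum_{i\in G_j}x_ix_i^\top-I\Big\|=O(\eta),\qquad\Big\|\frac1N\sum_{i\in G_j}x_i\Big\|=O\big(\eta/\sqrt{d'}\big).\tag{4.1}$$

*Then (3.1) has a solution, indexed by $G_1\cup\dots\cup G_4$, with $p_i\in\mathbb R^{d'}$ and*

$$\|p_i\|^2+c_i^2=1,\qquad\|p_i-x_i\|=O(\eta),\qquad\eta/3\le|c_i|\le4\eta.$$

*Proof.* Put $\rho=\sqrt{\eta/d'}\le\eta$. We construct candidates depending continuously on a vector $z$ with $\|z\|\le\rho$ and a scalar $\theta\in[1/2,3/2]$. For $i\in G_j$, define

$$\Sigma_j=\frac{d'}N\sum_{i'\in G_j}(x_{i'}+z)(x_{i'}+z)^\top,\qquad q_i=\Sigma_j^{-1/2}(x_i+z).$$

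By (4.1), $\|\Sigma_j-I\|=O(\eta+\eta\rho\sqrt{d'}+d'\rho^2)=O(\eta)$. Hence $\|q_i-x_i\|=O(\eta)$. By construction, $\sum_{i\in G_j}q_iq_i^\top=(N/d')I$ for every $j$.

Let $(\sigma_1,\dots,\sigma_4)=(2+\theta,\,2-\theta,\,-1,\,-3)$, so that

$$\sum_j\sigma_j=0,\qquad\sum_j\sigma_j^3=12(\theta^2-1).$$

For $i\in G_j$, define $c_i\in[-1/2,1/2]$ and $p_i$ by

$$c_i(1-c_i^2)=\eta\sigma_j\|q_i\|^2,\qquad p_i=\sqrt{1-c_i^2}\;\frac{q_i}{\|q_i\|}.$$

The first equation has a unique solution in this interval, and $c_i=\eta\sigma_j(1+O(\eta))$. This gives all the claimed size bounds. The first equation of (3.1) holds for every $(z,\theta)$, since

$$\sum_ic_ip_ip_i^\top=\eta\sum_j\sigma_j\sum_{i\in G_j}q_iq_i^\top=0.$$

For the second equation, write $c_i^2p_i=\eta^2\sigma_j^2(1+\beta_i)\Sigma_j^{-1/2}(x_i+z)$, where $|\beta_i|=O(\eta)$. By (4.1), the matrix with columns $(x_i)_{i\in G_j}$ has norm $O(\sqrt{N/d'})$. Therefore

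$$\Big\|\frac1N\sum_{i\in G_j}(1+\beta_i)x_i\Big\|=O\big(\eta/\sqrt{d'}\big)=O(\sqrt\eta\,\rho).$$

It follows that

$$z^+:=z-\frac{\sum_ic_i^2p_i}{N\eta^2\sum_j\sigma_j^2}\qquad\text{satisfies}\qquad\|z^+\|=O(\sqrt\eta\,\rho)\le\rho.$$

For the third equation, we have $\sum_ic_i^3=N\eta^3\big(12(\theta^2-1)+O(\eta)\big)$ and $1/(N\eta^3)\le1/(d'\eta)\le\eta$. Hence

$$\theta^+:=\theta-\frac{1+\sum_ic_i^3}{24N\eta^3}=1-\frac{(\theta-1)^2}2+O(\eta)\in[1/2,3/2].$$

The map $(z,\theta)\mapsto(z^+,\theta^+)$ sends a compact convex set continuously into itself. By Brouwer's theorem it has a fixed point, and there the remaining two equations hold. ∎

### 4.2 Putting things together

*Proof of Theorem 1.1.* Let $\eta$ be a sufficiently small constant multiple of $\delta$, and set

$$m=\lfloor\eta^2n/(8d)\rfloor,\qquad r=\lceil\eta^2d\rceil,\qquad d'=d-r.$$

If $C$ is large, then $m\ge1$. Since $n\le d^2/\ell^2$, this also gives $\eta^2d\ge8\ell^2$. Moreover $d'\ge d/2$. Split $\{m+1,\dots,n\}$ into $4m$ groups of size $N$ or $N+1$, where

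$$N=\lfloor(n-m)/(4m)\rfloor\ge d/\eta^2.$$

Assign four groups to each $h\in[m]$.

*The perturbation.* For each $h\in[m]$, the adversary draws a uniformly random $r$-dimensional subspace $V_h$ containing $a_h$. For $i$ assigned to $h$, let $x_i$ be the normalized projection of $a_i$ onto $V_h^\perp$.

The projection of $a_i$ onto $V_h$ has norm $O(\eta)$ except with probability $e^{-\Omega(r)}$. So with high probability $\|x_i-a_i\|=O(\eta)$ for all $i>m$.

Given the subspaces, the $x_i$ are independent and uniform on their respective unit spheres. Each group satisfies (4.1) except with probability $e^{-\Omega(d)}$. The first bound is the $O(\sqrt{d'/N})$ estimate for a subgaussian sample covariance [Ver12, Theorem 5.39]. For the second, the marginals of $\sum_ix_i$ are subgaussian with variance proxy $O(N/d')$, and a $1/2$-net gives $\|\sum_ix_i\|=O(\sqrt N)$.

If any of these events fails, the adversary does nothing. Otherwise it applies Lemma 4.1 in each $V_h^\perp$, taking the lexicographically first solution, and sets

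$$b_h=a_h\quad(h\le m),\qquad b_i=p_i+c_ia_h\quad(i\text{ assigned to }h).$$

These are unit vectors because $p_i\perp a_h$. They satisfy $\|b_i-a_i\|=O(\eta)\le\delta$. By (3.2),

$$\mathbf T=\sum_{i>m}p_i^{\otimes3}.$$

*What the estimator sees.* Condition on $V_1,\dots,V_m$, on $a_{m+1},\dots,a_n$, and on the estimator's own randomness. This determines whether the construction succeeds. If it does, it also determines all $p_i$ and $c_i$, the tensor $\mathbf T$, and the outputs $w_j$.

Each $a_h$ with $h\le m$ is still uniform on the unit sphere of $V_h$. Thus, for a fixed vector $y$,

$$\Pr\big[|\langle y,a_h\rangle|>t\|y\|\big]\le2e^{-rt^2/2}.$$

Take $t=5\sqrt{\ell/r}=o(1)$. By a union bound, with high probability $|\langle y,a_h\rangle|\le t\|y\|$ for all $h$ and all vectors $y$ of the form $w_j$ or $w_j-p_i$.

The case $y=w_j$ proves the second claim, and it gives $\|w_j-b_h\|\ge\sqrt{1-t^2}$ for $h\le m$. For $i$ assigned to $h$, the case $y=w_j-p_i$ gives

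$$\|w_j-b_i\|=\|y-c_ia_h\|\ge|c_i|\sqrt{1-t^2}\ge\eta/4.$$

This proves the first claim. ∎

## 5 Algorithm for perturbed overcomplete tensor decomposition

From now on, let

$$\varepsilon=\ell^{-10},\qquad d\le n\le d^{3/2}/\ell^{C_0},\qquad\delta\le\varepsilon\sqrt{d/n},$$

where $C_0$ is a large absolute constant. Let $A$ be the matrix with columns $a_i$, and let $A_J$ be its restriction to the columns in $J$. Define

$$\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|,\qquad H_i=a_ia_i^\top-I/d,\qquad E_i=\sum_{j\ne i}\langle a_i,a_j\rangle a_ja_j^\top.$$

The next lemma, proved in Appendix A, contains all that we use about the randomness of the $a_i$.

**Lemma 5.1 (Typical vectors).** *There is an absolute constant $C_1$ such that, with high probability:*

- **(T1)** *$\mu=O(\sqrt{\ell/d})$ and $\mu\|A\|^2\le\varepsilon$.*
- **(T2)** *For every orthogonal projector $Q$ of rank $j\ge1$ and every $J\subseteq[n]$,*
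$$\sum_{i\in J}\big(\|Qa_i\|-\sqrt{j/d}\big)^2\le C_1\ell\,(j+|J|/d).$$
*In particular, taking $j=1$ gives $\|A_J\|^2=O(\ell(1+|J|/d))$.*
- **(T3)** *The Gram matrix of $H_1,\dots,H_n$ is within $\varepsilon$ of the identity in spectral norm.*
- **(T4)** *$\max_i\|E_i\|\le\varepsilon\sqrt{d/n}$ and $\big\|\sum_ia_ia_i^\top\otimes E_i\big\|\le\varepsilon$.*

Fix such vectors and any $\delta$-perturbation. Put $\hat b_i=b_i/\|b_i\|$ and $\lambda_i=\|b_i\|^3$. Then

$$\mathbf T=\sum_i\lambda_i\hat b_i^{\otimes3},\qquad\|\hat b_i-a_i\|\le2\delta,\qquad\lambda_i=1+o(1).$$

All estimates below are uniform over the perturbation.

> **Algorithm 5.2 (Decomposition of a perturbed tensor).**
>
> **Input:** $\mathbf T$, $n$, and constants $k,D$.
>
> **Output:** $n$ vectors in $\mathbb R^d$.
>
> 1. **Lifting:** Among degree-$D$ pseudo-measures with $\mathcal L(x^{\otimes3})=\mathbf T$, find one minimizing $\mathcal L(1)$.
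> 2. **Contraction:** Draw $g\sim N(0,I_d)$ and form $M_g=\mathcal L\big(\langle g,x\rangle\,x^{\otimes k}(x^{\otimes k})^\top\big)$.
> 3. **Recovery:** Take the $n$ eigenpairs $(\kappa,\xi)$ of $M_g$ with largest $|\kappa|$. For each, let $e$ be the top left singular vector of the $d\times d^{k-1}$ reshaping of $\xi$. Output $(\kappa/\langle g,e\rangle)^{1/3}e$, using the real cube root.

**Theorem 5.3 (Correctness of the Lifting step).** *Fix $\gamma,C'>0$, let $\tau=d^{-C'}$, and suppose that $\delta\le d^{-\gamma}$. For suitable constants $k\ge2$ and $D$, the Gram matrix of the vectors $\hat b_i^{\otimes k}$ is within $\tau$ of the identity, and*

$$\Big\|\mathcal L\big(x^{\otimes(2k+1)}\big)-\sum_i\lambda_i\hat b_i^{\otimes(2k+1)}\Big\|_F=O(n^2\sqrt\tau).$$

Section 6 proves the interpolation inequality. Section 7 builds the certificate and proves Theorem 1.2(1). Section 8 proves Theorem 5.3 and Theorem 1.2(2).

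## 6 Interpolation via spectral truncation

For $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$, write

$$\mathbf S(u)=\operatorname{Sym}\sum_ia_i\otimes a_i\otimes u_i,\qquad\|u\|_p=\Big(\sum_i\|u_i\|^p\Big)^{1/p},\qquad\bar u=\sum_iu_i.$$

**Theorem 6.1 (Interpolation inequality).** *There is $L=O(\ell^8\sqrt{n/d})$ such that $\|u\|_1\le L\,\|\mathbf S(u)\|_*$ for every $u$.*

We first bound the Frobenius norm of $\mathbf S(u)$ from below. We then show that $\mathbf S(u)$ cannot concentrate on a small subspace unless $u$ concentrates on few indices.

### 6.1 A Frobenius norm bound

Direct expansion gives

$$\langle\mathbf S(w),\mathbf S(u)\rangle=\sum_{i,j}\Big(\tfrac13\langle a_i,a_j\rangle^2\langle w_i,u_j\rangle+\tfrac23\langle a_i,a_j\rangle\langle w_i,a_j\rangle\langle a_i,u_j\rangle\Big).\tag{6.1}$$

**Lemma 6.2.** *Up to an additive error of at most $\varepsilon\|w\|_2\|u\|_2$, the quantity (6.1) equals*

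$$\tfrac13\sum_i\langle w_i,u_i\rangle+\tfrac23\sum_i\langle w_i,a_i\rangle\langle u_i,a_i\rangle+\frac{\langle\bar w,\bar u\rangle}{3d}.$$

*Consequently $\|u\|_2\le2\|\mathbf S(u)\|_F$ and $\|\bar u\|\le2\sqrt d\,\|\mathbf S(u)\|_F$.*

*Proof.* For the first term of (6.1), use $\langle a_i,a_j\rangle^2=\langle H_i,H_j\rangle+1/d$ and (T3). For the second term, Cauchy–Schwarz bounds the contribution of $i\ne j$ by $\frac23\mu\|A\|^2\|w\|_2\|u\|_2$, and (T1) applies. Taking $w=u$ gives the last two bounds. ∎

### 6.2 Restricting to a small subspace

In this section, let $r=\lceil d/\ell^{14}\rceil$ and $n_0=\lceil d/\ell^8\rceil$.

**Lemma 6.3.** *For every orthogonal projector $P$ of rank $r$, there is a set $J_P$ of at most $n_0$ indices such that, for all $u$,*

$$\Big\|\sum_{i\notin J_P}PH_iP\otimes u_i\Big\|_F\le O(1/\ell)\,\|u\|_2.$$

*Proof.* For a projector $Q$ of rank $j\in[r]$, put

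$$\zeta_i=\|Qa_i\|-\sqrt{j/d},\qquad B_Q=\{i:\zeta_i^2>2C_1\ell/d\}.$$

Apply (T2) to $B_Q$. The term $C_1\ell|B_Q|/d$ is at most half of the left side, so

$$\sum_{i\in B_Q}\zeta_i^2\le2C_1\ell j.\tag{6.2}$$

Let $J_P=\{i:\|Pa_i\|>\ell^{-2}\}$. For $Q=P$, each $i\in J_P$ has $\zeta_i\ge\ell^{-2}/2$ and lies in $B_P$. Hence $|J_P|=O(\ell^5r)\le n_0$.

Consider the seminorm $|X|=\big(\sum_{i\notin J_P}\langle H_i,X\rangle^2\big)^{1/2}$. Let $Q$ be a rank-$j$ projector whose range lies in that of $P$. Then

$$\langle H_i,Q\rangle=\zeta_i\big(\|Qa_i\|+\sqrt{j/d}\big).$$

In absolute value, this is at most $2\ell^{-2}|\zeta_i|$ for $i\in B_Q\setminus J_P$, and it is $O(\ell\sqrt j/d)$ for $i\notin B_Q$. By (6.2),

$$|Q|^2=O\big(j/\ell^3+jn\ell^2/d^2\big)=O(j/\ell^3).$$

Now let $X=PXP$ be positive semidefinite, with eigenvalues $t_1\ge\dots\ge t_r\ge t_{r+1}=0$. Write $X=\sum_j(t_j-t_{j+1})Q_j$, where $Q_j$ projects onto the first $j$ eigenvectors. Summation by parts and Cauchy–Schwarz give

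$$|X|\le O(\ell^{-3/2})\sum_{j\le r}t_j\big(\sqrt j-\sqrt{j-1}\big)\le O(1/\ell)\,\|X\|_F.$$

Splitting into positive and negative parts extends this to all symmetric $X=PXP$. By duality, $\|\sum_{i\notin J_P}c_iPH_iP\|_F\le O(1/\ell)\|c\|$ for all $c\in\mathbb R^n$. Apply this to each coordinate of the $u_i$ and sum the squares. ∎

### 6.3 Putting things together

*Proof of Theorem 6.1.* Let $J$ consist of the $n_0$ indices with largest $\|u_i\|$. Write $u=u'+u''$, with $u'$ supported on $J$ and $u''$ on its complement. Put $\mathbf S''=\mathbf S(u'')$ and

$$\alpha=\|u'\|_1,\qquad\beta=\sqrt r\,\|\mathbf S''\|_F,\qquad\nu=\|\mathbf S(u)\|_*.$$

Then $\max_i\|u_i''\|\le\alpha/n_0$ and $\|\mathbf S''\|_*\le\nu+\alpha$.

*The small entries.* Let $P$ project onto the $r$ leading left singular vectors of the flattening of $\mathbf S''$. The squares of the remaining singular values sum to at most $(\nu+\alpha)^2/r$. Since $\mathbf S''$ is symmetric, the same $P$ works in all three modes. Hence

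$$\|\mathbf S''\|_F\le3(\nu+\alpha)/\sqrt r+\|P^{\otimes3}\mathbf S''\|_F.$$

Symmetrization and projection do not increase the Frobenius norm, so

$$\|P^{\otimes3}\mathbf S''\|_F\le\Big\|\sum_{i\in J_P}H_i\otimes u_i''\Big\|_F+\Big\|\sum_{i\notin J_P}PH_iP\otimes u_i''\Big\|_F+\frac{\sqrt r}d\,\|\bar u''\|.$$

By (T3), the first term is at most $2\alpha/\sqrt{n_0}\le2\alpha/\sqrt r$. By Lemmas 6.2 and 6.3, the other two are $o(1)\|\mathbf S''\|_F$. Therefore

$$\beta\le6(\nu+\alpha).\tag{6.3}$$

*The large entries.* Let $w_i=u_i'/\|u_i'\|$ where $u_i'\ne0$, and let $w_i=0$ elsewhere. The matrix with columns $a_i\otimes w_i$ has norm at most $\|A_J\|$. So $\sum_ia_i\otimes a_i\otimes w_i$ has spectral norm at most $\|A_J\|^2=O(\ell)$. Since $\mathbf S(u)$ is symmetric,

$$\langle\mathbf S(w),\mathbf S(u)\rangle\le O(\ell)\,\nu.$$

In the expansion (6.1) of $\langle\mathbf S(w),\mathbf S(u')\rangle$, the diagonal contributes at least $\alpha/3$. For each $j\in J$, the terms with $i\ne j$ contribute at most

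$$\big(n_0\mu^2+\mu\sqrt{n_0}\,\|A_J\|\big)\|u_j\|=o(1)\|u_j\|$$

in absolute value. Thus $\langle\mathbf S(w),\mathbf S(u')\rangle\ge\alpha/4$.

The supports of $w$ and $u''$ are disjoint, so Lemma 6.2 gives

$$|\langle\mathbf S(w),\mathbf S''\rangle|\le2\Big(\frac{n_0}{\sqrt{dr}}+\varepsilon\sqrt{\frac{n_0}r}\Big)\beta=o(1)\beta.$$

Together these bounds give $\alpha\le O(\ell)\nu+o(1)\beta$. With (6.3), we obtain $\alpha+\beta=O(\ell)\nu$. Finally,

$$\|u\|_1\le\alpha+\sqrt n\,\|u''\|_2\le\alpha+2\sqrt{n/r}\,\beta=O\big(\ell^8\sqrt{n/d}\big)\,\nu.\qquad∎$$

The inequality survives perturbation. Define $\hat{\mathbf S}(u)$ in the same way as $\mathbf S(u)$, with $\hat b_i$ in place of $a_i$.

**Corollary 6.4.** *For every $u$, we have $\|u\|_1\le2L\|\hat{\mathbf S}(u)\|_*$. For all $w_1,\dots,w_n\in\mathbb R^d$, there is a tensor $\mathbf Y$ with*

$$(\operatorname{Sym}\mathbf Y)(\hat b_i,\hat b_i,\cdot)=w_i\ \text{ for all }i,\qquad\|\mathbf Y\|\le2L\max_i\|w_i\|.$$

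*Proof.* The tensor $a_i\otimes a_i\otimes u_i-\hat b_i\otimes\hat b_i\otimes u_i$ is a sum of two rank-one tensors, each of norm at most $2\delta\|u_i\|$. So $\|\mathbf S(u)-\hat{\mathbf S}(u)\|_*\le4\delta\|u\|_1$. Since $\delta L=o(1)$, the first claim follows.

The functional $\hat{\mathbf S}(u)\mapsto\sum_i\langle w_i,u_i\rangle$ is therefore well defined, with norm at most $2L\max_i\|w_i\|$ with respect to $\|\cdot\|_*$. Extend it to all tensors by Hahn–Banach. The spectral norm is dual to the nuclear norm, so the extension is the inner product with a tensor $\mathbf Y$ as required. ∎

Taking $u_i=\omega_i\hat b_i$ in the first claim gives, for all real $\omega_i$,

$$\sum_i|\omega_i|\le2L\sqrt d\,\Big\|\sum_i\omega_i\hat b_i^{\otimes3}\Big\|_F.\tag{6.4}$$

## 7 A dual certificate for every perturbation

### 7.1 Constructing the certificate

Let $\mathbf A=\sum_ia_i^{\otimes3}$, and define the polynomials

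$$\alpha_i=\langle a_i,x\rangle,\quad y_i=\langle\hat b_i,x\rangle,\quad s_i=1-y_i^2,\quad F_j=\sum_i\alpha_i^{2j},\quad\Phi_j=\sum_iy_i^{2j}.$$

Note that $0\preceq s_i\preceq1$, $\pm y_i\preceq1$, and $F_{j+1}\preceq F_j$.

Since $\alpha_i^2=\langle H_i,xx^\top\rangle+\|x\|^2/d$, property (T3) gives the first inequality below. Property (T4) gives the second.

$$F_2\preceq3\|x\|^4,\qquad\|\mathbf A(\cdot,x,x)\|^2\preceq F_2+\varepsilon\|x\|^4\preceq4\|x\|^4.\tag{7.1}$$

Neither proof uses the sphere constraint, so we may substitute any linear image of $x$ for $x$.

By polarization, (7.1) implies that $|\mathbf A(x,x',x'')|\le2$ for unit vectors $x,x',x''$. Since $\mathbf A(a_i,\cdot,\cdot)=a_ia_i^\top+E_i$, we get

$$\big\|\mathbf A(\hat b_i,\cdot,\cdot)-\hat b_i\hat b_i^\top\big\|\le\|E_i\|+8\delta\le9\varepsilon\sqrt{d/n}.$$

Apply Corollary 6.4 with $w_i=\hat b_i-\mathbf A(\hat b_i,\hat b_i,\cdot)$. The resulting tensor has $\|\mathbf Y\|\le18L\varepsilon\sqrt{d/n}=o(1)$. Set

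$$\mathbf Z=\mathbf A+\operatorname{Sym}\mathbf Y,\qquad f(x)=1-\mathbf Z(x,x,x).$$

Then, for every $i$,

$$\mathbf Z(\hat b_i,\hat b_i,\cdot)=\hat b_i,\qquad\big\|\mathbf Z(\hat b_i,\cdot,\cdot)-\hat b_i\hat b_i^\top\big\|=o(1).\tag{7.2}$$

In particular, $\langle\mathbf Z,\mathbf T\rangle=\sum_i\lambda_i$.

### 7.2 Local and global bounds

**Lemma 7.1 (Local bound).** *For every $i$, we have $f\succeq s_i/2-9s_i^2$.*

*Proof.* Let $z=x-y_i\hat b_i$. Then $z\perp\hat b_i$, and $\|z\|^2=s_i$ modulo the sphere constraint. By (7.2),

$$f=1-y_i^3-3y_i\,\mathbf Z(\hat b_i,z,z)-\mathbf Z(z,z,z).$$

First, $1-y_i^3=s_i+y_i^2(1-y_i)\succeq s_i$.

Second, (7.2) gives $o(1)s_i\pm\mathbf Z(\hat b_i,z,z)\succeq0$. Multiplying these two inequalities by $1\mp y_i$ and adding gives $y_i\mathbf Z(\hat b_i,z,z)\preceq o(1)s_i$.

Third, $\mathbf Z(z,z,z)=\langle z,W\rangle$ for $W=\mathbf A(\cdot,z,z)+\mathbf Y(\cdot,z,z)$. By (7.1), $\|W\|^2\preceq(8+2\|\mathbf Y\|^2)s_i^2$. Hence

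$$\mathbf Z(z,z,z)\preceq\|z\|^2/4+\|W\|^2\preceq s_i/4+9s_i^2.$$

Combining the three bounds proves the lemma. ∎

The next lemma follows the degree-raising argument of [GM15].

**Lemma 7.2 (Global bound).** *For every fixed power of two $k\ge2$,*

$$1-F_{k+1}\preceq2kf+o(1),\qquad1-\Phi_{k+1}\preceq2kf+o(1).$$

*Proof.* By (7.1),

$$2\mathbf A(x,x,x)\preceq1+\|\mathbf A(\cdot,x,x)\|^2\preceq1+F_2+\varepsilon.$$

Also $\mathbf Y(x,x,x)\preceq\|\mathbf Y\|$. Hence $1-F_2\preceq2f+o(1)$.

For $t\ge2$, expanding the square $\|x-\sum_i\alpha_i^{2t-1}a_i\|^2$ gives

$$2F_t\preceq1+F_{2t-1}+\sum_{i\ne j}\langle a_i,a_j\rangle(\alpha_i\alpha_j)^{2t-1}.$$

Using $\pm2\alpha_i\alpha_j\preceq\alpha_i^2+\alpha_j^2$, the last sum is bounded by

$$\mu F_{t-1}F_t\preceq\mu F_1F_2\preceq3\mu\|A\|^2\le3\varepsilon.$$

So $1-F_{2t-1}\preceq2(1-F_t)+3\varepsilon$. Iterating along $t=2,3,5,9,\dots$ proves the first claim.

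By convexity, the binary form $y^{2t}-\alpha^{2t}-2t\alpha^{2t-1}(y-\alpha)$ is nonnegative, so it is a sum of squares. Moreover $\alpha_i(y_i-\alpha_i)\succeq-2\delta$, because the left side is a quadratic form of norm at most $2\delta$. Summing over $i$ with $t=k+1$ gives

$$\Phi_{k+1}\succeq F_{k+1}-4(k+1)\delta F_k\succeq F_{k+1}-o(1).$$

This proves the second claim. ∎

### 7.3 Uniqueness

*Proof of Theorem 1.2(1).* We claim that $f\ge0$ on the sphere, with zeros exactly at the $\hat b_i$. There are three cases.

- If $s_i=0$ for some $i$, then $x=\pm\hat b_i$. Here $f(\hat b_i)=0$ and $f(-\hat b_i)=2$.
- If $0<s_i<1/18$ for some $i$, then $f>0$ by Lemma 7.1.
- Otherwise $\alpha_i^2\le17/18+o(1)\le0.95$ for all $i$. Then $F_{65}\le0.95^{63}F_2<1/2$, and Lemma 7.2 with $k=64$ gives $f>0$.

Now suppose that $\mathbf T=\sum_{j\in[n]}w_j^{\otimes3}$. Then

$$\sum_i\|b_i\|^3=\langle\mathbf Z,\mathbf T\rangle=\sum_j\mathbf Z(w_j,w_j,w_j)\le\sum_j\|w_j\|^3.$$

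Equality forces each $w_j$ to be a nonnegative multiple of some $\hat b_i$. By (6.4), the tensors $\hat b_i^{\otimes3}$ are linearly independent. So every direction occurs exactly once, with the correct length. ∎

## 8 Full recovery

Assume the hypotheses of Theorem 5.3. For $i\ne j$, we have $|\langle\hat b_i,\hat b_j\rangle|\le\mu+4\delta\le d^{-\Omega(1)}$. Choose a constant power of two $k\ge2$ with $n(\mu+4\delta)^k\le\tau$.

By Gershgorin's theorem, the Gram matrix of the $\hat b_i^{\otimes k}$ is within $\tau$ of the identity. Consequently $\Phi_k\preceq1+\tau$.

Next choose a constant $K\ge2k$ with $9(35/36)^{K-2k}\le1/(4k)$, and define

$$\Gamma=1+\tau-\Phi_{k+1},\qquad\Delta=1+\tau-\Phi_K,\qquad R=\sum_iy_i^{2K}s_i.$$

### 8.1 Boosting the accuracy of the certificate

The error in Lemma 7.2 is only $o(1)$, which is too large to control every component. We reduce it to $O(\tau)$ by using the local bound near the components and the global bound elsewhere.

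**Lemma 8.1.** *We have $0\preceq R\preceq\Delta\preceq8kKf+4\tau$.*

*Proof.* Since $\Phi_k\preceq1+\tau$, we have $\Gamma\succeq\sum_iy_i^{2k}s_i\succeq R\succeq0$. Also

$$\Delta-\Gamma=\sum_iy_i^{2k}s_i\big(y_i^2+y_i^4+\dots+y_i^{2(K-k-1)}\big),$$

so $\Gamma\preceq\Delta\preceq K\Gamma$. It follows that

$$\Delta\Gamma\succeq\Gamma^2\succeq\sum_iy_i^{4k}s_i^2,\qquad\Delta\Gamma\succeq\Delta^2/K.\tag{8.1}$$

Write $(1+\tau)f=\sum_iy_i^{2K}f+\Delta f$. Apply Lemma 7.1 to each term of the sum. For the last term, Lemma 7.2 gives $f\succeq\Gamma/(2k)-o(1)$, and we average the two bounds in (8.1). The result is

$$(1+\tau)f\succeq\frac R4+\sum_i\phi(s_i)+\frac{\Delta^2}{4kK}-o(1)\Delta,$$

where

$$\phi(s)=(1-s)^K\Big(\frac s4-9s^2\Big)+\frac{(1-s)^{2k}s^2}{4k}.$$

The polynomial $\phi$ is nonnegative on $[0,1/36]$ term by term, and on $[1/36,1]$ by the choice of $K$. Thus $\phi(s_i)\succeq0$.

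For every $i$, we have $\Delta\preceq\tau+1-y_i^{2K}\preceq\tau+Ks_i$. Multiplying by $y_i^{2K}$ and summing gives $\Phi_K\Delta\preceq2\tau+KR$. Since $\Phi_K+\Delta=1+\tau$,

$$(1+\tau)f\succeq\frac{\Phi_K\Delta+\Delta^2-2\tau}{4kK}-o(1)\Delta\succeq\frac{(1+\tau)\Delta/2-2\tau}{4kK}.$$

Rearranging finishes the proof. ∎

### 8.2 Correctness of the lifting

*Proof of Theorem 5.3.* The measure with mass $\lambda_i$ at $\hat b_i$ is feasible for the Lifting step. Hence $\mathcal L(1)\le\sum_i\lambda_i\le2n$ and

$$\mathcal L(f)=\mathcal L(1)-\langle\mathbf Z,\mathbf T\rangle\le0.$$

Lemma 8.1 now gives $0\le\mathcal L(R)\le\mathcal L(\Delta)=O(n\tau)$.

Let $t\in\{3,2k+1\}$, and let $p(x)=\langle\mathbf U,x^{\otimes t}\rangle$ for a tensor $\mathbf U$ with $\|\mathbf U\|_F=1$. Then $\pm p\preceq1$. Since $t$ is odd,

$$\big(p-y_ip(\hat b_i)\big)^2\preceq\|x^{\otimes t}-y_i\hat b_i^{\otimes t}\|_F^2=1-2y_i^{t+1}+y_i^2\preceq(t+1)s_i.$$

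Therefore $\pm\big(p-y_ip(\hat b_i)\big)\preceq\sqrt\tau+(t+1)s_i/\sqrt\tau$. Apply $\mathcal L$ to the identity

$$p-\sum_iy_i^{2K+1}p(\hat b_i)=(\Delta-\tau)p+\sum_iy_i^{2K}\big(p-y_ip(\hat b_i)\big).$$

The result is at most

$$\mathcal L(\Delta)+\tau\mathcal L(1)+\sqrt\tau\,\mathcal L(\Phi_K)+(t+1)\mathcal L(R)/\sqrt\tau=O(n\sqrt\tau)$$

in absolute value. Put $\omega_i=\mathcal L(y_i^{2K+1})$, which does not depend on $t$. Maximizing over $\mathbf U$ gives

$$\Big\|\mathcal L(x^{\otimes t})-\sum_i\omega_i\hat b_i^{\otimes t}\Big\|_F=O(n\sqrt\tau).$$

For $t=3$, the moment equals $\mathbf T$, so (6.4) yields $\sum_i|\omega_i-\lambda_i|=O(n^2\sqrt\tau)$. Substituting this into the case $t=2k+1$ proves the theorem. ∎

### 8.3 Putting things together

*Proof of Theorem 1.2(2).* By the Gram matrix bound and the polar decomposition, there are orthonormal vectors $\xi_i$ with $\|\xi_i-\hat b_i^{\otimes k}\|\le\tau$.

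Let $\kappa_i=\lambda_i\langle g,\hat b_i\rangle$. Each $\kappa_i$, and each difference $\kappa_i-\kappa_j$ with $i\ne j$, is Gaussian with variance $\Omega(1)$. With high probability, all these numbers exceed $n^{-3}$ in absolute value and $\|g\|\le n$. Theorem 5.3 then gives

$$\Big\|M_g-\sum_i\kappa_i\xi_i\xi_i^\top\Big\|=O(n^3\sqrt\tau).$$

By the Weyl and Davis–Kahan inequalities, the selected eigenpairs are within $n^{O(1)}\sqrt\tau$ of the pairs $(\kappa_i,\pm\xi_i)$. The exponent here is an absolute constant.

The reshaping of $\hat b_i^{\otimes k}$ has rank one and norm one. So the corresponding vector $e$ is within $n^{O(1)}\sqrt\tau$ of $\pm\hat b_i$. The output does not depend on the sign of $e$, and $|\langle g,\hat b_i\rangle|\ge n^{-3}/2$. The output is therefore within $n^{O(1)}\sqrt\tau$ of $\lambda_i^{1/3}\hat b_i=b_i$. This is at most $d^{-C}$ when $C'$ is large enough.

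Finally, the Lifting step is a semidefinite program of size $d^{O(D)}$, and it need not be solved exactly. The proof of Theorem 5.3 is unchanged if $\mathcal L(1)$ exceeds the optimum by $\tau$. The program becomes bounded after imposing $\mathcal L(1)\le2n$. It is strictly feasible, since we may add the uniform measure on the sphere, whose third moments vanish. Standard methods therefore solve it to the required precision in polynomial time. ∎

## Appendix A: Concentration bounds

*Proof of Lemma 5.1.* We prove (T2) first, since the bound on $\|A\|$ is used afterwards.

**(T2).** Fix a rank-$j$ projector $Q$. The function $a\mapsto\|Qa\|$ is $1$-Lipschitz and has mean square $j/d$. By concentration on the sphere, $\zeta_i=\|Qa_i\|-\sqrt{j/d}$ satisfies $\mathbb E\,e^{cd\zeta_i^2}\le2$ for an absolute constant $c>0$. For fixed $J$, therefore,

$$\Pr\Big[\sum_{i\in J}\zeta_i^2>t\Big]\le2^{|J|}e^{-cdt}.$$

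The rank-$j$ projectors have a $(1/d)$-net in spectral norm of size $d^{O(jd)}$. There are at most $n^{|J|}$ sets of size $|J|$. Take $t$ to be a large constant multiple of $\ell(j+|J|/d)$, and apply a union bound over $j$, the net and $J$. Passing from the net to an arbitrary projector at most doubles the sum and adds $2|J|/d^2$.

**(T1).** The bound on $\mu$ follows from spherical concentration and a union bound. By (T2), $\mu\|A\|^2=\tilde O(n/d^{3/2})$, which is at most $\varepsilon$ when $C_0$ is large.

**(T3).** We use [Ver12, Theorem 5.62]. It applies to $n$ independent unit vectors whose second-moment matrices are multiples of the identity, in a space of dimension at least $n$. Their Gram matrix $G$ satisfies

$$\mathbb E\|G-I\|=O\Big(\log n\cdot\mathbb E\max_i\sum_{j\ne i}G_{ij}^2\Big)^{1/2}$$

whenever the right side is small.

The normalized matrices $H_i/\sqrt{1-1/d}$ meet these hypotheses, because the orthogonal group acts irreducibly on traceless symmetric matrices. Since $\langle H_i,H_j\rangle=\langle a_i,a_j\rangle^2-1/d$, the right side is $\tilde O(\sqrt n/d)$. Markov's inequality gives (T3).

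**(T4).** The second bound is due to [GM15] for vectors on the hypercube, and we repeat the argument for the sphere. For symmetric $d''\times d''$ matrices $M_j$ and independent uniform signs $\sigma_j$, the matrix Rademacher inequality [Tro15, Theorem 4.6.1] states that

$$\Pr\Big[\Big\|\sum_j\sigma_jM_j\Big\|>t\,\Big\|\sum_jM_j^2\Big\|^{1/2}\Big]\le2d''e^{-t^2/2}.$$

Replace each $a_i$ by $\sigma_ia_i$. This changes neither the distribution nor the values of $\mu$ and $\|A\|$. Condition on the original vectors. Taking $t=\ell$ gives, with high probability,

$$\max_i\|E_i\|\le\ell\mu\|A\|=\tilde O(\sqrt n/d)\le\varepsilon\sqrt{d/n}.$$

The matrix $\sum_ia_ia_i^\top\otimes E_i$ is a quadratic form in the signs with no diagonal terms. By decoupling [dlPM95, Theorem 1], we may replace $\sigma_i\sigma_j$ by $\sigma_i\sigma_j'$ for independent signs $\sigma'$. This loses only absolute constant factors in the norm bound and in the failure probability.

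The decoupled matrix is $\sum_i\sigma_i\,a_ia_i^\top\otimes E_i'$. The matrices $E_i'$ depend only on $\sigma'$ and satisfy the same bound as the $E_i$. Moreover,

$$\Big\|\sum_ia_ia_i^\top\otimes(E_i')^2\Big\|\le\|A\|^2\max_i\|E_i'\|^2.$$

A second application of the matrix Rademacher inequality bounds the norm by $O(\ell^2\mu\|A\|^2)=\tilde O(n/d^{3/2})$, which is at most $\varepsilon$ when $C_0$ is large. ∎
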